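\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\R{\mathbb R}\def\F{\mathbb F}\def\A{\mathbb A}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cD{\mathcal D}
\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cH{\mathcal H}\def\cQ{\mathcal Q}
\def\cR{\mathcal R}\def\cS{\mathcal S}\def\cU{\mathcal U}\def\cV{\mathcal V}
\def\bu{\mathbf u}\def\bv{\mathbf v}\def\be{\mathbf e}\def\one{\mathbf 1}
\def\lan{\langle}\def\ran{\rangle}\def\les{\leqslant}\def\ges{\geqslant}
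\def\tr{\operatorname{tr}}\def\Av{\operatorname{Av}}\def\Var{\operatorname{Var}}
\def\e{\varepsilon}
\newcommand{\Co}[1]{\ensuremath{({\rm C}_{#1})}}

\begin{document}

\title{\bf Linear Quadratic Zero-Sum Stochastic Differential Games\\ with Operator Coefficients:\\ Nonanticipative Strategies and Matrix Stopping Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study a zero-sum linear quadratic stochastic differential game with operator coefficients, a class which contains games of mean-field type. The cost is assumed to be uniformly convex in the minimizer's control, and no concavity is assumed. The minimizer uses Elliott--Kalton strategies that are nonanticipative at every stopping time. We introduce a test over \emph{matrix stopping times}, which are adapted increasing processes of orthogonal projections. If the test is passed, the best guaranteed cost equals the open-loop lower value and an affine strategy attains it. Otherwise that cost is $+\infty$. For random matrix coefficients it is enough to test deterministic times. This fails for mean-field games: a scalar game with constant coefficients and solvable Riccati equations has no value. If the only mean-field term is a sum of squares of finitely many expectations in the cost, the test amounts to the existence of a matrix supermartingale majorant, and for one expectation to an optimal stopping problem. No fixed matrix size suffices in all dimensions, even up to a constant factor. As a by-product, Arveson's distance formula fails, with any constant, for a tensor product of two nest algebras.

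\medskip
\noindent{\bf Keywords:} operator coefficients, zero-sum differential game, nonanticipative strategy, mean-field linear quadratic problem, optimal stopping, distance formula.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 91A15, 91A23, 49N70, 49N10, 47L35.

\section{Introduction}

Following Elliott--Kalton \cite{EK}, the values of a zero-sum differential game are usually defined by letting one player react to the other through a nonanticipative strategy. For stochastic systems this word has two standard meanings. Fleming--Souganidis \cite{FS} require that controls which agree almost surely up to a deterministic time receive responses which agree up to that time. Buckdahn--Li \cite{BL} require the same for every stopping time. In the Markovian theory both definitions lead to the Isaacs equations. This paper examines them for linear quadratic (LQ, for short) games of mean-field type.

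A simple example shows what is at stake. Let Player 1 choose $u$ to minimize, and Player 2 choose $v$ to maximize,
\begin{equation}\label{ex}
\lambda\Var X(1)+\E\int_0^1\big(u^2+\lambda(\E u)^2-\gamma^2v^2\big)ds,\qquad dX=(u+v)ds,\quad X(0)=0,
\end{equation}
the controls being adapted to a Brownian filtration. For $\lambda>0$ and $\gamma>1$ the Riccati equations are solvable and propose a feedback $u=-P(X-\E X)$. A single decision maker can compute $\E X$ in advance. In a game, $\E X$ depends on what the opponent would have done in scenarios that did not occur. The feedback is therefore nonanticipative in the first sense but not in the second. One has to ask what a player can guarantee from what he actually sees.

We pose this question in the framework of Wei--Yong--Yu \cite{WYY}, who solved the open-loop control problem and named differential games as a subject for further work. Let $W$ be a one-dimensional Brownian motion on $(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\F=\{\cF_s\}$. The players choose
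$$u\in\cU=L^2_\F(0,T;\R^{m_1}),\qquad v\in\cV=L^2_\F(0,T;\R^{m_2}),$$
where $L^2_\F$ denotes square integrable progressively measurable processes. With $w=(u,v)$, the state equation and the cost functional are
\begin{equation}\label{state}
dX=(\cA X+\cB w+b)ds+(\cC X+\cD w+\sigma)dW(s),\qquad X(0)=x\in\R^n,
\end{equation}
\begin{equation}\label{cost}
J(u,v)=\E\Big[\lan\cG X(T)+2g,X(T)\ran+\int_0^T\Big(\lan\cQ X+2q,X\ran+\lan\cR w+2\cS X+2\rho,w\ran\Big)ds\Big].
\end{equation}
Here $\cA(s),\dots,\cR(s)$ are bounded linear operators between spaces of square integrable $\cF_s$-measurable random vectors, and $\cG$ is such an operator at time $T$.

Fix a delay $h\ges0$; the main case is $h=0$. A \emph{pathwise strategy} is any map $\alpha:\cV\to\cU$ such that, for every stopping time $\tau\les T$,
\begin{equation}\label{na}
v=v'\ \hbox{ on }[0,\tau]\quad\Longrightarrow\quad\alpha(v)=\alpha(v')\ \hbox{ on }[0,(\tau+h)\wedge T].
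\end{equation}
Equalities of processes hold $ds\times d\mathbb P$-a.e., and no continuity or measurability of $\alpha$ is required. If \eqref{na} is imposed only for deterministic $\tau$, we speak of an \emph{ensemble strategy}. The two classes are denoted by $\A\subseteq\A^0$. A pathwise strategy uses the noise and the realized control of the opponent. An ensemble strategy may use the whole random variable $v(s,\cdot)$.

\medskip
{\bf Problem (OLQG).} Determine
$$V=\inf_{\alpha\in\A}\,\sup_{v\in\cV}J(\alpha(v),v),$$
and find a strategy that attains the infimum.
\medskip

We write $V^0$ for the same infimum over $\A^0$, and $V^-=\sup_v\inf_uJ(u,v)$ for the open-loop lower value. Clearly $V^-\les V^0\les V$.

For matrix coefficients, open-loop and closed-loop saddle points were studied in \cite{MY,SY,Sun}, and Yu \cite{Yu} constructed optimal control-strategy pairs from a Riccati equation. Mean-field LQ games with deterministic coefficients were treated in \cite{TYZ,SWW}, using feedbacks that involve $\E X$ as in \cite{Yong}. See \cite{CP} for nonlinear McKean--Vlasov games, \cite{BCR,CR} for delayed and pathwise strategies in games without mean-field terms, and \cite{XX,OT} for mean-field LQ control with random coefficients. In deterministic robust control, the existence of a causal response is decided by testing each starting time. This is Arveson's distance formula \cite{Arv}, applied to control in \cite{FF}. The natural guess for Problem (OLQG) is that one should test each stopping time. We show that this guess is false and find the correct test.

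Our results assume that the cost is uniformly convex in $u$. Firstly, we prove that $V=V^-$, with an affine optimal strategy, if conditions \Co{N}, $N\ges1$, on $N\times N$ matrix stopping times all hold, and that $V=+\infty$ otherwise (Theorem \ref{main}). A saddle point exists exactly when these conditions hold and a forward-backward stochastic differential equation (FBSDE, for short) is solvable. Secondly, for random matrix coefficients the conditions reduce to a test at deterministic times (Theorem \ref{local}). Both controls may enter the diffusion, and no stochastic Riccati equation is needed. Thirdly, we make the conditions explicit when a sum of finitely many squared expectations is added to a classical cost (Theorem \ref{snell}). In this class no fixed $N$ works in all dimensions (Theorem \ref{gap}). Fourthly, for disturbance attenuation with deterministic mean-field coefficients and additive noise, one classical problem determines the optimal level within a factor $\sqrt2$ (Theorem \ref{det}). It follows that the game \eqref{ex} has no value in pathwise strategies when $1<\gamma^2<\lambda/4$.

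Section 2 contains the hypotheses and introduces matrix stopping times. Section 3 solves Problem (OLQG), Section 4 treats mean-field games, and Section 5 concludes. The application to nest algebras is in the appendix.

\section{Preliminaries}

\subsection{Motivations}

The following special cases will recur.

\smallskip
$\bullet$ \emph{Matrix coefficients.} Every operator is multiplication by a matrix, possibly random. This is the classical LQ game.

\smallskip
$\bullet$ \emph{Mean-field coefficients.} The operators have the form $\xi\mapsto F\xi+\sum_k\bar F_k\E[\widetilde F_k\xi]$, as in \cite[Section 4]{WYY}. In all our examples the expectations occur only in the cost. The realized state is then determined by the noise and the realized controls, so observing it would add no information.

\smallskip
$\bullet$ \emph{Disturbance attenuation.} The cost is $L(u,v)-\gamma^2\|v\|^2$ with a quadratic form $L\ges0$. One seeks the least $\gamma$ for which some strategy ensures $L(\alpha(v),v)\les\gamma^2\|v\|^2$ for all $v$. If the cost is concave in $v$, then $\alpha=0$ already works. Reacting matters only when concavity fails, which is why we do not assume it.

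\subsection{The state equation and the cost functional}

Matrices carry the Frobenius norm $|\cdot|$ and inner product, and symmetric matrices are ordered as quadratic forms. We write $\|\cdot\|$ for $L^2$ norms and operator norms, and $C$ for a generic constant. The first two hypotheses are those of \cite{WYY}. They include the requirement that each operator-valued process maps elements of $L^2_\F$ to progressively measurable processes.

\medskip
{\bf(H1)} $\|\cA(\cdot)\|\in L^1(0,T)$, $\|\cB(\cdot)\|,\|\cC(\cdot)\|\in L^2(0,T)$ and $\|\cD(\cdot)\|\in L^\infty(0,T)$. Also, $\sigma\in L^2_\F$, and $b$ is progressively measurable with $\int_0^T|b|ds\in L^2(\Omega)$.

\medskip
{\bf(H2)} $\cG,\cQ(s),\cR(s)$ are self-adjoint, $\|\cQ(\cdot)\|\in L^1(0,T)$, $\|\cS(\cdot)\|\in L^2(0,T)$ and $\|\cR(\cdot)\|\in L^\infty(0,T)$. Also, $g$ is $\cF_T$-measurable and square integrable, $\rho\in L^2_\F$, and $q$ satisfies the same condition as $b$.
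\medskip

The next lemma is contained in \cite[Section 2.2 and the proof of Theorem 3.2]{WYY}.

\begin{lemma}\label{wyy}
Let {\rm(H1)--(H2)} hold. Then \eqref{state} is uniquely solvable, and
$$J(w)=J^0(w)+2\lan\varphi,w\ran+\varphi_0,\qquad J^0(w)=\lan\Phi w,w\ran,$$
with $\Phi$ bounded and self-adjoint on $\cU\times\cV$, $\varphi\in\cU\times\cV$ and $\varphi_0\in\R$. Here $J^0$ is the cost when $x,b,\sigma,g,q,\rho$ vanish. Moreover, $w$ is a critical point of $J$ if and only if it is part of an adapted solution $(X,Y,Z,w)$ of the FBSDE formed by \eqref{state} and
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
&dY=-(\cA^*Y+\cC^*Z+\cQ X+\cS^*w+q)ds+ZdW(s),\qquad Y(T)=\cG X(T)+g,\\
&\cR w+\cB^*Y+\cD^*Z+\cS X+\rho=0.
\end{aligned}\right.
\end{equation}
\end{lemma}

Our only standing sign condition is the following.

\medskip
{\bf(H3)} There is $\delta>0$ such that $J^0(u,0)\ges\delta\|u\|^2$ for all $u\in\cU$.
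\medskip

It gives
\begin{equation}\label{coer}
J^0(u,v)\ges\tfrac\delta2\|u\|^2-C\|v\|^2,\qquad J(u,v)\ges\tfrac\delta2\|u\|^2-C(1+\|v\|^2).
\end{equation}
It also makes $J$ and $J^0$ convex in $u$. Hence they are lower semicontinuous along sequences for which $u$ converges weakly and $v$ converges in norm.

\subsection{Matrix stopping times}

We regard $\bv=(v^1,\dots,v^N)\in\cV^N$ as an $m_2\times N$ matrix-valued process, and similarly for $\bu\in\cU^N$. We put $J^0(\bu,\bv)=\sum_iJ^0(u^i,v^i)$.

\begin{definition}
A \emph{matrix stopping time of order $N$} is an adapted, left-continuous, nondecreasing process $\Pi$ whose values are orthogonal projections of $\R^N$, with $\Pi(s)=0$ for $s\les0$. Let
$$\cV_\Pi=\{\bv\in\cV^N\mid\bv=\bv\Pi\},\qquad\cU_\Pi=\{\bu\in\cU^N\mid\bu=\bu\Pi(\cdot-h)\}.$$
We call $\Pi$ \emph{safe} if for every $\bv\in\cV_\Pi$ there is $\bu\in\cU_\Pi$ with $J^0(\bu,\bv)\les0$.
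\end{definition}

The matrix stopping times of order one are the processes $\one_{(\tau,T]}$, where $\tau$ is a stopping time. For $N>1$, imagine that Player 2 secretly draws $z\in\R^N$ and plays $\bv z$. By time $s$ his control has revealed at most $\Pi(s)z$. Projections belonging to different scenarios need not commute. Increasing families of projections also serve as stopping times in quantum probability \cite{PS}.

We consider the following conditions.

\medskip
\Co{0} $\one_{(t,T]}$ is safe for every deterministic $t\in[0,T]$.

\smallskip
\Co{N} Every matrix stopping time of order $N$ is safe $(N\ges1)$.
\medskip

Clearly \Co{1} implies \Co{0}, and padding with zeros shows that \Co{N+1} implies \Co{N}. We call $\Pi$ \emph{simple} if there is a partition $0=t_0<\dots<t_p=T$ such that $\Pi=\Pi_j$ on $(t_j,t_{j+1}]$, where $\Pi_j$ is $\cF_{t_j}$-measurable and takes finitely many values, all with rational entries. We then write $\Pi_{-1}=0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$.

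\begin{lemma}\label{approx}
Let {\rm(H1)--(H3)} hold. If every simple matrix stopping time of order $N$ is safe, then \Co{N} holds.
\end{lemma}

\begin{proof}
Safety is preserved under a.e.\ convergence $\Pi^k\to\Pi$. Indeed, let $\bv\in\cV_\Pi$. Then $\bv\Pi^k\to\bv$ in norm. Choose $\bu^k\in\cU_{\Pi^k}$ with $J^0(\bu^k,\bv\Pi^k)\les0$. By \eqref{coer}, a subsequence converges weakly to some $\bu$, and $J^0(\bu,\bv)\les0$. For every $\mathbf f\in\cU^N$, the identity $\lan\bu^k,\mathbf f-\mathbf f\Pi^k(\cdot-h)\ran=0$ passes to the limit. Thus $\bu\in\cU_\Pi$.

By left-continuity, any $\Pi$ is a limit of the step processes with values $\Pi_j=\Pi(t_j)$. It remains to approximate one such process by simple ones. For each rational projection $P$, the rational projections are dense in the compact set of projections $P'\ges P$. Fix a finite $1/k$-net of rational projections in that set. Starting with $\Pi^k_{-1}=0$, let $\Pi^k_j$ be the first point nearest to $\Pi_j$ in the net for $P=\Pi^k_{j-1}$. This defines a simple $\Pi^k$. If $\Pi^k_{j-1}(\omega)\to\Pi_{j-1}(\omega)$, there are orthogonal matrices $O_k\to I$ with $O_k\Pi_{j-1}O_k^\top=\Pi^k_{j-1}$ for large $k$. Since $O_k\Pi_jO_k^\top\ges\Pi^k_{j-1}$, we get $\Pi^k_j(\omega)\to\Pi_j(\omega)$. Induction on $j$ finishes the proof.
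\end{proof}

For $A\in\cF_t$, we say that a control \emph{lives on} $(t,A)$ if it vanishes outside $(t,T]\times A$. Let $\Pi$ be simple. For each $j$ and each value $\Delta$ of $\Delta_j$, choose an orthonormal basis of the range of $\Delta$. For each basis vector $c$, form the triple $(t_j,\{\Delta_j=\Delta\},c)$. List all these triples as $(s_i,A_i,c_i)$.

\begin{lemma}\label{split}
Let {\rm(H1)--(H2)} hold and let $\Pi$ be simple. Then $\cV_\Pi$ consists of the sums $\sum_iv_ic_i^\top$ with $v_i$ living on $(s_i,A_i)$, and $\cU_\Pi$ consists of the sums $\sum_iu_ic_i^\top$ with $u_i$ living on $((s_i+h)\wedge T,A_i)$. For matrix coefficients, controls living on disjoint events are $\Phi$-orthogonal, and
\begin{equation}\label{add}
J^0\Big(\sum_iu_ic_i^\top,\sum_iv_ic_i^\top\Big)=\sum_iJ^0(u_i,v_i).
\end{equation}
\end{lemma}

\begin{proof}
We have $\Pi(s)=\sum_i\one_{\{s>s_i\}}\one_{A_i}c_ic_i^\top$, and $c_i\perp c_{i'}$ whenever $i\ne i'$ and $A_i\cap A_{i'}\ne\emptyset$. This describes the two spaces. With $w_i=(u_i,v_i)$, the left side of \eqref{add} is $\sum_{i,i'}\lan c_i,c_{i'}\ran\lan\Phi w_i,w_{i'}\ran$. For matrix coefficients, the homogeneous state generated by a control living on $(t,A)$ vanishes off $A$, by uniqueness. This gives the orthogonality, and all terms with $i\ne i'$ vanish.
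\end{proof}

\section{Optimal Strategies and FBSDEs}

\subsection{Solvability of Problem (OLQG)}

Here is our main result.

\begin{theorem}\label{main}
Let {\rm(H1)--(H3)} hold and let $h\ges0$. The following are equivalent:

{\rm(i)} \Co{N} holds for every $N\ges1$.

{\rm(ii)} There is a bounded linear $K\in\A$ such that $J^0(Kv,v)\les0$ for all $v\in\cV$.

\noindent If they hold, then $V=V^-$, and a strategy $\alpha(v)=Kv+\bar k$ with $\bar k\in\cU$ is optimal. If they fail, then $V=+\infty$.

The same statements hold for $\A^0$ and $V^0$, with \Co{0} in place of {\rm(i)}.
\end{theorem}

We first prove two propositions, under the hypotheses of the theorem.

\begin{proposition}\label{nec}
If $V<\infty$, then \Co{N} holds for every $N$. If $V^0<\infty$, then \Co{0} holds.
\end{proposition}

\begin{proof}
Let $\alpha\in\A$ satisfy $J(\alpha(v),v)\les C$ for all $v$. Let $\Pi$ be simple of order $N$, and let $\bv\in\cV_\Pi$. Denote by $\Av$ the average over the finite set $\mathbb B_R=\{z\in\mathbb Z^N\mid|z|\les R\}$, $R\ges1$. By symmetry, $\Av z=0$ and $\Av zz^\top=\kappa^2I$, where $\kappa\to\infty$ as $R\to\infty$. Put
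$$u(z)=\alpha(\bv z),\qquad\bu_R=\kappa^{-2}\Av[u(z)z^\top],\qquad e(z)=u(z)-\bu_Rz.$$
By \eqref{coer}, $\|u(z)\|\les C(1+|z|)$. Since $\Av[e(z)z^\top]=0$, expanding the quadratic functional gives
$$\Av J(u(z),\bv z)=\kappa^2J^0(\bu_R,\bv)+\Av J(e(z),0).$$
The left side is bounded above and the last term is bounded below. Hence $J^0(\bu_R,\bv)\les C\kappa^{-2}$. By \eqref{coer}, $\bu_R$ converges weakly along a sequence $R\to\infty$ to some $\bu$ with $J^0(\bu,\bv)\les0$.

We show that $\bu\in\cU_\Pi$. Fix $c\in\mathbb Z^N\setminus\{0\}$, and let $\tau$ be the first $t_j$ with $\Pi_jc\ne0$, or $T$ if there is none. Then $\bv c=0$ on $[0,\tau]$. By \eqref{na}, $u(z+c)=u(z)$ on the stochastic interval $\mathcal I=[0,(\tau+h)\wedge T]$.

Partition $\mathbb B_R$ into its intersections with the cosets $z+\mathbb Zc$. On each class, $\one_{\mathcal I}u(z)$ is constant. The numbers $\lan z,c\ran$ on a class are all the terms of an arithmetic progression of step $|c|^2$ that lie in an interval symmetric about $0$. Their mean is therefore at most $|c|^2$ in modulus. It follows that
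$$\|\one_{\mathcal I}\bu_Rc\|=\kappa^{-2}\big\|\Av[\one_{\mathcal I}u(z)\lan z,c\ran]\big\|\les\kappa^{-2}|c|^2\Av\|u(z)\|=O(\kappa^{-1}).$$
Thus $\bu c=0$ a.e.\ on the set where $\Pi(\cdot-h)c=0$. The kernel of each value of $\Pi$ is spanned by integer vectors, so $\bu\in\cU_\Pi$. Hence $\Pi$ is safe, and Lemma \ref{approx} gives \Co{N}.

For $\Pi=\one_{(t,T]}$ the time $\tau$ is deterministic, so the argument applies to $\alpha\in\A^0$.
\end{proof}

\begin{proposition}\label{suf}
If \Co{N} holds for every $N$, there is a bounded linear $K\in\A$ with $J^0(Kv,v)\les0$ for all $v$. If \Co{0} holds, there is such a $K\in\A^0$.
\end{proposition}

\begin{proof}
\emph{Step 1.} For $\bv\in\cV^N$, let $\Pi^{\bv}(s)$ be the projection onto the range of $\int_0^s\bv^\top\bv\,dt$. Its kernel is the set of $c$ such that $\bv c=0$ a.e.\ on $[0,s]$. So $\Pi^{\bv}$ is a matrix stopping time. Each of its paths has at most $N$ jumps, and on each interval of constancy $\bv$ annihilates the kernel a.e. Hence $\bv=\bv\Pi^{\bv}$.

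\emph{Step 2.} Let $E\subset\cV$ be a finite-dimensional subspace with basis $\be=(e^1,\dots,e^N)$, and put $\Pi=\Pi^{\be}$. For $\bu\in\cU_\Pi$, define a symmetric $N\times N$ matrix $H(\bu)$ by $c^\top H(\bu)c=J^0(\bu c,\be c)$. Let $\mathcal M$ be the set of symmetric matrices $S$ such that $S\ges H(\bu)$ for some $\bu\in\cU_\Pi$. By (H3), $\mathcal M$ is convex. By \eqref{coer} and weak lower semicontinuity it is closed, and the trace is bounded below on it.

Suppose that $0\notin\mathcal M$. Then there is a symmetric $\Xi$ with $\tr(\Xi S)\ges2$ on $\mathcal M$. Necessarily $\Xi\ges0$. After adding a small multiple of $I$, we have $\Xi=FF^\top$ with $F$ invertible, and $\tr(\Xi S)\ges1$ on $\mathcal M$. Put $\bv=\be F$, so that $\ker\Pi^{\bv}(s)=F^{-1}\ker\Pi(s)$. Since $\Pi^{\bv}$ is safe, there is $\bu'\in\cU_{\Pi^{\bv}}$ with $J^0(\bu',\bv)\les0$. Then $\bu'F^{-1}\in\cU_\Pi$ and
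$$1\les\tr\big(\Xi H(\bu'F^{-1})\big)=J^0(\bu',\bv)\les0,$$
a contradiction.

Thus $H(\bu)\les0$ for some $\bu\in\cU_\Pi$. The linear map $K_E(\be c)=\bu c$ satisfies $J^0(K_Ev,v)\les0$ on $E$. By \eqref{coer}, $\|K_E\|\les C_0$ with $C_0$ independent of $E$. If $\be c=0$ on $[0,\tau]$, then $\Pi c=0$ there, and so $\bu c=0$ on $[0,(\tau+h)\wedge T]$. Hence $K_E$ satisfies \eqref{na} on $E$.

\emph{Step 3.} The product over $v\in\cV$ of the balls $\{u\mid\|u\|\les C_0\|v\|\}$, each with its weak topology, is compact. Consider those elements $K$ of the product which, on $E$, are linear and satisfy \eqref{na} and $J^0(Kv,v)\les0$. They form a closed set, which is nonempty by Step 2. These sets decrease as $E$ increases, so they have a common point. This is the required $K$.

\emph{Step 4.} For ensemble strategies, define $\Pi^{\bv}$ by $\E\int_0^s\bv^\top\bv\,dt$ instead. A deterministic matrix stopping time is diagonal in a fixed orthonormal basis, with entries $\one_{(t_i,T]}$. Also, $J^0(\bu O,\bv O)=J^0(\bu,\bv)$ for orthogonal $O$. So \Co{0} makes every deterministic matrix stopping time safe. Steps 2 and 3 now apply with deterministic $\tau$.
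\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{suf} shows that (i) implies (ii). Proposition \ref{nec}, applied to $J^0$, gives the converse. It also shows that $V=+\infty$ when (i) fails.

Assume (ii). We may suppose $V^-<\infty$, since $V\ges V^-$. The function $v\mapsto\min_uJ(u,v)$ is quadratic, and its quadratic part is $\min_uJ^0(u,v)\les0$. Hence $J_\e=J-\e\|v\|^2$ has a critical point $(u_\e,v_\e)$ for every $\e>0$, and its critical value is at most $V^-$. Put $k_\e=u_\e-Kv_\e$. Expanding at the critical point gives
$$J_\e(Kv+k_\e,v)\les J_\e(u_\e,v_\e)+J^0\big(K(v-v_\e),v-v_\e\big)\les V^-\qquad\forall v\in\cV.$$
Taking $v=0$ shows that $k_\e$ is bounded. A weak limit $\bar k$ along a sequence $\e\to0$ satisfies $J(Kv+\bar k,v)\les V^-$ for all $v$. The proof for $\A^0$ is identical.
\end{proof}

\begin{remark}\label{credit}
The proofs use only that $J$ is a continuous quadratic functional satisfying (H3). They remain valid when $\Omega$ is a single point. In that case, and for ensemble strategies, Proposition \ref{suf} is a version of the theorems in \cite{Arv,FF}. Its pathwise part follows the general principle that the distance to an operator algebra can be read from the invariant subspaces of its ampliations; see \cite{Dav}. The use of a random opponent to reduce nonlinear decisions to linear ones has a static, Gaussian predecessor in \cite{GBR}.
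\end{remark}

\subsection{Saddle points and values}

We call $(\bar\alpha,\bar v)\in\A\times\cV$ a \emph{saddle point} if
$$J(\bar\alpha(v),v)\les J(\bar\alpha(\bar v),\bar v)\les J(\alpha(\bar v),\bar v)\qquad\forall(\alpha,v)\in\A\times\cV.$$

\begin{theorem}\label{saddle}
Let {\rm(H1)--(H3)} hold. A saddle point exists if and only if \Co{N} holds for every $N$ and the FBSDE \eqref{state}, \eqref{fbsde} has an adapted solution. If $w=(\bar u,\bar v)$ comes from such a solution and $K$ is as in Theorem \ref{main}, then $\bar\alpha(v)=\bar u+K(v-\bar v)$ and $\bar v$ form a saddle point.
\end{theorem}

\begin{proof}
At a critical point we have $J(\bar u+u,\bar v+v)=J(\bar u,\bar v)+J^0(u,v)$. This gives both inequalities for the stated pair.

Conversely, let $(\bar\alpha,\bar v)$ be a saddle point. Then $V<\infty$, so all the \Co{N} hold. Constant maps are strategies, so $\bar u=\bar\alpha(\bar v)$ minimizes $J(\cdot,\bar v)$. Moreover, $\min_uJ(u,v)\les J(\bar\alpha(v),v)\les J(\bar u,\bar v)$, so $\bar v$ maximizes $\min_uJ(u,\cdot)$. Thus $(\bar u,\bar v)$ is a critical point, and Lemma \ref{wyy} applies.
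\end{proof}

Strategies $\beta:\cU\to\cV$ for Player 2 are defined symmetrically. Suppose that $\alpha$ has delay $h>0$, and that $\alpha,\beta$ are ensemble strategies. Each application of $\alpha\circ\beta$ extends the interval on which two controls agree by $h$. So some iterate of $\alpha\circ\beta$ is constant, and there is exactly one pair with
\begin{equation}\label{fix}
u=\alpha(v),\qquad v=\beta(u).
\end{equation}
We denote its cost by $J(\alpha,\beta)$.

\begin{corollary}
Let {\rm(H1)--(H3)} hold, and let both players use pathwise strategies with delay $h>0$. If all the \Co{N} hold, then $\inf_\alpha\sup_\beta J(\alpha,\beta)=\sup_\beta\inf_\alpha J(\alpha,\beta)=V^-$. Otherwise $\inf_\alpha\sup_\beta J(\alpha,\beta)=+\infty$.
\end{corollary}

\begin{proof}
Constant strategies show that $\sup_\beta J(\alpha,\beta)=\sup_vJ(\alpha(v),v)$ and that $\sup_\beta\inf_\alpha J(\alpha,\beta)\ges V^-$. Now apply Theorem \ref{main}.
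\end{proof}

\subsection{Games with matrix coefficients}

\begin{theorem}\label{local}
Let {\rm(H1)--(H3)} hold with matrix coefficients, possibly random. Then \Co{0} implies \Co{N} for every $N$. In particular $V=V^0$, and $V$ is finite if and only if $V^-$ is finite and \Co{0} holds.
\end{theorem}

\begin{proof}
Let $\Pi$ be simple, and write $\bv\in\cV_\Pi$ as $\sum_iv_ic_i^\top$ by Lemma \ref{split}. By \Co{0} there is $u_i$, vanishing up to time $s_i+h$, with $J^0(u_i,v_i)\les0$. Since
$$J^0(u_i,v_i)=J^0(\one_{A_i}u_i,v_i)+J^0(\one_{A_i^c}u_i,0)\ges J^0(\one_{A_i}u_i,v_i),$$
we may assume that $u_i$ vanishes off $A_i$. By \eqref{add}, $\bu=\sum_iu_ic_i^\top\in\cU_\Pi$ satisfies $J^0(\bu,\bv)\les0$. Lemma \ref{approx} and Theorem \ref{main} complete the proof.
\end{proof}

\section{Mean-Field LQ Games}

Throughout this section $h=0$, unless stated otherwise. Suppose that $J^0=L-\gamma^2\|v\|^2$, where $L\ges0$ satisfies (H3). We then let $\gamma_N$ be the least $\gamma\ges0$ for which \Co{N} holds, and put $\gamma_\infty=\sup_N\gamma_N$. By Theorem \ref{main}, $\gamma_0$ is the best attenuation level for ensemble strategies and $\gamma_\infty$ is the best level for pathwise strategies. Both are attained by linear strategies.

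\subsection{Random coefficients and optimal stopping}

We consider a classical game whose cost is increased by finitely many squared expectations.

\medskip
{\bf(H4)} $J^0=J^c+|\ell|^2$. Here $J^c$ is the homogeneous cost of a game with matrix coefficients satisfying (H1)--(H3), and $\ell:\cU\times\cV\to\R^r$ is bounded and linear.
\medskip

A typical case is $\ell(u,v)=\E[\widetilde GX(T)]$, where $\widetilde G$ is a random matrix and $X$ is the homogeneous state. For $A\in\cF_t$ and $\theta\in\R^r$, put
\begin{equation}\label{y}
y(t,A,\theta)=\sup_v\min_u\big\{J^c(u,v)+2\lan\theta,\ell(u,v)\ran\big\},
\end{equation}
where $u$ and $v$ live on $(t,A)$. This is the open-loop lower value of a classical game. Since $2\lan\theta,\ell\ran\les|\ell|^2+|\theta|^2$, condition \Co{0} forces $y(t,\Omega,\theta)\les|\theta|^2$. So we lose nothing by assuming that these numbers are finite.

\begin{lemma}\label{rn}
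Let {\rm(H4)} hold, and let $y(t,\Omega,\theta)<\infty$ for all $\theta$. Then there is an integrable $\cF_t$-measurable symmetric matrix $\Psi(t)$ such that $y(t,A,\theta)=\E[\one_A\theta^\top\Psi(t)\theta]$ for all $A$ and $\theta$.
\end{lemma}

\begin{proof}
Let $\psi_A(v,\theta)$ be the minimum in \eqref{y}. It is a continuous quadratic form in $(v,\theta)$. If $A$ is a countable disjoint union of events $A_i\in\cF_t$, the orthogonality in Lemma \ref{split} gives $\psi_A(v,\theta)=\sum_i\psi_{A_i}(\one_{A_i}v,\theta)$. This shows that $y(t,A,\theta)\les\sum_iy(t,A_i,\theta)$. Maximizing finitely many terms, with $v=0$ in the others, gives the reverse inequality. So $y$ is countably additive in $A$. It is never $-\infty$, hence it is always finite, and it vanishes on null sets.

Finiteness gives $\psi_A(\cdot,0)\les0$. Thus $y(t,A,\cdot)$ is the pointwise limit, as $\e\downarrow0$, of the quadratic forms $\theta\mapsto\max_v\{\psi_A(v,\theta)-\e\|v\|^2\}$. It is therefore a quadratic form. Polarization and the Radon--Nikodym theorem give $\Psi(t)$.
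\end{proof}

Note that $\Psi(T)=0$. By a matrix supermartingale we mean an adapted, integrable, symmetric $M$ with $\E[M(t)\mid\cF_s]\les M(s)$ for $s\les t$.

\begin{theorem}\label{snell}
Let {\rm(H4)} hold, and let $y(t,\Omega,\theta)<\infty$ for all $t$ and $\theta$.

{\rm(i)} \Co{0} holds if and only if $\E\Psi(t)\les I$ for all $t$.

{\rm(ii)} \Co{1} holds if and only if $\E\Psi(\tau)\les I$ for all stopping times $\tau\les T$ with finitely many values.

{\rm(iii)} All the \Co{N} hold if and only if there is a matrix supermartingale $M$ such that $M(0)\les I$ and $M(t)\ges\Psi(t)$ a.s.\ for each $t$.

{\rm(iv)} If $r=1$, then \Co{1} implies all the \Co{N}.
\end{theorem}

\begin{proof}
Let $\Pi$ be simple of order $N$, and let $\bv\in\cV_\Pi$. Applying $\ell$ to each column, we have
$$\min_{\bu\in\cU_\Pi}J^0(\bu,\bv)=\max_{\Theta\in\R^{r\times N}}\min_{\bu\in\cU_\Pi}\big\{J^c(\bu,\bv)+2\lan\Theta,\ell(\bu,\bv)\ran-|\Theta|^2\big\}.$$
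The inequality $\ges$ is clear. For equality, let $\bu^*$ be the minimizer on the left and take $\Theta=\ell(\bu^*,\bv)$. Then $\bu^*$ is a critical point of the convex function in braces.

Now take the supremum over $\bv$ and use Lemma \ref{split}. Since $\lan\Theta,\ell(\sum_iw_ic_i^\top)\ran=\sum_i\lan\Theta c_i,\ell(w_i)\ran$, the problem splits into the games \eqref{y} with data $(s_i,A_i,\Theta c_i)$. Hence $\Pi$ is safe if and only if
\begin{equation}\label{test}
\E\sum_j\tr\big(\Psi(t_j)\Theta\Delta_j\Theta^\top\big)\les|\Theta|^2\qquad\forall\Theta\in\R^{r\times N}.
\end{equation}
For $N=1$, this and Lemma \ref{approx} prove (i) and (ii).

Let $M$ be as in (iii). The Doob decomposition on the grid gives a matrix martingale $M_j\ges M(t_j)$ with $M_0=M(0)$. In particular $M_p\ges\Psi(T)=0$. The left side of \eqref{test} is therefore at most
$$\E\tr\Big(M_p\Theta\sum_j\Delta_j\Theta^\top\Big)\les\E\tr(M_p\Theta\Theta^\top)\les|\Theta|^2.$$
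By Lemma \ref{approx}, all the \Co{N} hold.

Conversely, let $K$ be given by Theorem \ref{main}. Applying \eqref{na} with $\tau=t\one_A+T\one_{A^c}$ shows that $Kv$ lives on $(t,A)$ whenever $v$ does. Define
$$\mu(t,A,\theta)=\sup_v\big\{J^c(Kv,v)+2\lan\theta,\ell(Kv,v)\ran\big\},$$
where $v$ lives on $(t,A)$. The expression in braces is at most $J^0(Kv,v)+|\theta|^2\les|\theta|^2$. The proof of Lemma \ref{rn} therefore applies, and $\mu(t,A,\theta)=\E[\one_A\theta^\top M(t)\theta]$ for some adapted $M$ with $M(0)\les I$. Clearly $\mu\ges y$, so $M\ges\Psi$. If $s\les t$ and $A\in\cF_s$, then $\mu(t,A,\theta)\les\mu(s,A,\theta)$, because the first supremum is over fewer controls. So $M$ is a supermartingale.

Finally let $r=1$. Let $\tau_a$ be the first $t_j$ with $|\Theta\Pi_j|^2>a$, or $T$ if there is none. Then
$$\sum_j\Psi(t_j)|\Theta\Delta_j|^2=\int_0^{|\Theta|^2}\Psi(\tau_a)\,da.$$
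So the condition in (ii) implies \eqref{test}.
\end{proof}

\begin{example}\label{model}
Let $B_1,B_2$ be bounded and progressively measurable, let $\gamma>0$, and consider
$$dX=(B_1u+B_2v)ds,\quad X(0)=0,\qquad J^0=|\E X(T)|^2+\|u\|^2-\gamma^2\|v\|^2.$$
Pointwise optimization in \eqref{y} gives
$$\Psi(t)=\E\Big[\int_t^T\big(\gamma^{-2}B_2B_2^\top-B_1B_1^\top\big)ds\Bigm|\cF_t\Big].$$
Thus \eqref{test} reads
\begin{equation}\label{test2}
\E\int_0^T\big(\gamma^{-2}|B_2^\top\Theta\Pi|^2-|B_1^\top\Theta\Pi|^2\big)ds\les|\Theta|^2.
\end{equation}
Suppose that $M$ is a square integrable matrix martingale with $M(0)=I$ and $\Sigma=M-\Psi\ges\e I$ for some $\e>0$. Then an explicit pathwise strategy is
$$u=-B_1^\top\eta,\qquad\Sigma\dot\eta=B_2(v-\gamma^{-2}B_2^\top\eta),\qquad\eta(0)=0.$$
Indeed, the drift of $\Sigma\eta$ is $B_1u+B_2v$, so $\E X(T)=\E[M(T)\eta(T)]$. The drift of the nonnegative process $\eta^\top\Sigma\eta$ is $\gamma^2|v|^2-|u|^2-|\gamma v-\gamma^{-1}B_2^\top\eta|^2$. The Cauchy--Schwarz inequality, localization and Fatou's lemma give
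$$|\E X(T)|^2\les\E[\eta(T)^\top M(T)\eta(T)]\les\gamma^2\|v\|^2-\|u\|^2.$$
\end{example}

We next show that matrix stopping times of all orders are needed. The reason is that a random linear map is almost isometric on any given subspace of small dimension, although it has a large kernel. This is the phenomenon behind the Johnson--Lindenstrauss lemma \cite{JL}.

\begin{lemma}\label{jl}
Let $\Gamma$ be a $d\times k$ matrix with independent symmetric entries $\pm k^{-1/2}$, and let $\Theta\in\R^{d\times N}$ be deterministic. Then
$$\E\sup_P\big(|\Gamma^\top\Theta P|^2-|\Theta P|^2\big)\les\sqrt{N(N+1)/k}\;|\Theta|^2,$$
where $P$ runs over the orthogonal projections of $\R^N$.
\end{lemma}

\begin{proof}
Let the $N'\les N$ columns of $O$ be an orthonormal basis of the range of $\Theta$, and put $Z=O^\top\Gamma\Gamma^\top O-I$. The supremum is at most $|Z||\Theta|^2$. The matrix $Z$ is the average of $k$ independent copies of the centered matrix $\xi\xi^\top-I$, where $\xi=O^\top\epsilon$ and $\epsilon$ is a vector of independent signs. Since $\E|\xi|^4\les N'^2+2N'$, we have $\E|Z|^2=(\E|\xi|^4-N')/k\les N(N+1)/k$.
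\end{proof}

\begin{theorem}\label{gap}
For all integers $N,\lambda\ges1$ there is a game of the form in Example \ref{model} with $\gamma_N\les1$ and $\gamma_\infty\ges\sqrt{\lambda/2}$.
\end{theorem}

\begin{proof}
Take $T=2$, $k=\lambda^2N(N+1)$ and $d=\lambda k$. Build $\Gamma$ as in Lemma \ref{jl} from the signs of $dk$ disjoint increments of $W$ in $[0,1]$. Put
$$B_1=\sqrt\lambda\,I_d\one_{(1,2]},\qquad B_2=\sqrt\lambda\,\Gamma\one_{(1,2]}.$$
For $\gamma=1$ and $\Pi$ of order $N$, Lemma \ref{jl} bounds the left side of \eqref{test2} by $\lambda\sqrt{N(N+1)/k}\,|\Theta|^2=|\Theta|^2$. Hence $\gamma_N\les1$.

Now take $\Theta=I_d$. Let $\Pi$ vanish on $[0,1]$ and equal the projection onto the range of $\Gamma$ on $(1,2]$. This is a simple matrix stopping time of order $d$. Since $|\Gamma|^2=d$ and $\tr\Pi\les k$, inequality \eqref{test2} requires $\lambda(\gamma^{-2}d-k)\les d$. This means $\gamma^2\ges\lambda/2$.
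\end{proof}

\subsection{Deterministic coefficients and a variance game}

We now allow mean-field terms in the drift and in the running cost.

\medskip
{\bf(H5)} $\cC=0$ and $\cD=0$. Each of the other operators has the form $\xi\mapsto F\xi+\bar F\E\xi$ with deterministic matrices $F,\bar F$. Moreover, $J^0=L-\gamma^2\|v\|^2$ with $L\ges0$.
\medskip

Separating the mean from the fluctuation gives
\begin{equation}\label{L01}
L(w)=\E L_0(w-\E w)+L_1(\E w).
\end{equation}
Here $L_0$ and $L_1$ are deterministic LQ costs on $L^2(0,T)$, built from the matrices $F$ and $F+\bar F$ respectively. For deterministic $w$ we have $L_1(w)=L(w)$. If $w$ also vanishes on $[0,t]$, $t>0$, then $L_0(w)=L(\xi w)$ for any symmetric $\cF_t$-measurable sign $\xi$. So under (H3) both forms are nonnegative and uniformly convex in $u$.

A bounded linear operator $\Lambda$ between deterministic $L^2(0,T)$ spaces is \emph{causal} if $\Lambda v$ vanishes on $[0,t]$ whenever $v$ does. Let $\hat\gamma$ be the least $\gamma$ for which a causal $\Lambda$ satisfies $\frac12(L_0+L_1)(\Lambda v,v)\les\gamma^2\|v\|^2$ for all $v$. This is the classical attenuation level of one deterministic system of dimension $2n$; see \cite{BB} for the Riccati theory of such problems. By Remark \ref{credit},
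\begin{equation}\label{hat}
\hat\gamma^2=\sup_t\ \sup_{v\in L^2(t,T),\,\|v\|\les1}\ \min_{u\in L^2(t,T)}\tfrac12(L_0+L_1)(u,v).
\end{equation}

\begin{theorem}\label{det}
Let {\rm(H1)--(H3)} and {\rm(H5)} hold. Then $\gamma\ges\gamma_\infty$ if and only if a single causal $\Lambda$ satisfies
\begin{equation}\label{two}
L_0(\Lambda v,v)\les\gamma^2\|v\|^2\quad\hbox{and}\quad L_1(\Lambda v,v)\les\gamma^2\|v\|^2\qquad\forall v\in L^2(0,T;\R^{m_2}).
\end{equation}
Moreover, $\hat\gamma\les\gamma_1\les\gamma_\infty\les\sqrt2\,\hat\gamma$.
\end{theorem}

\begin{proof}
Suppose that \eqref{two} holds, and apply $\Lambda$ to each path of $v$. This gives a linear $K\in\A$ which commutes with $\E$. By \eqref{L01}, $L(Kv,v)\les\gamma^2\|v\|^2$.

Conversely, let $K\in\A$ be bounded and linear with this property. For deterministic $v$, put $\Lambda v=\E[Kv]$ and $w=(Kv,v)$. Then $\Lambda$ is causal, and $L_1(\E w)\les L(w)\les\gamma^2\|v\|^2$. Suppose that $v$ vanishes on $[0,t]$, $t>0$, and let $\xi_1,\xi_2,\dots$ be independent symmetric $\cF_t$-measurable signs. Since $K$ preserves controls living on any $(t,A)$, we have $K(\xi_iv)=\xi_iKv$. Hence $L(\xi_iw)\les\gamma^2\|v\|^2$. By Bessel's inequality, $\E[\xi_iw]\to0$ in $L^2(0,T)$, and so $L(\xi_iw)\to\E L_0(w)\ges L_0(\E w)$. This proves \eqref{two} for a dense set of $v$, hence for all $v$.

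An operator that is optimal for $\hat\gamma$ satisfies \eqref{two} with $\gamma=\sqrt2\,\hat\gamma$. It remains to show that $\hat\gamma\les\gamma_1$. Let $t>0$, let $A\in\cF_t$ have probability $\frac12$, and let $v\in L^2(t,T)$ be deterministic. By \Co{1} there is $u$ living on $(t,A)$ with $L(u,\one_Av)\les\frac12\gamma_1^2\|v\|^2$. Put $\tilde u=\E[u\mid A]$. Jensen's inequality and \eqref{L01} give
$$L(u,\one_Av)\ges L(\one_A\tilde u,\one_Av)=\tfrac14(L_0+L_1)(\tilde u,v).$$
So each term of \eqref{hat} with $t>0$ is at most $\gamma_1^2$. The term $t=0$ follows by approximating $v$ with $v\one_{(t,T]}$.
\end{proof}

\begin{corollary}
In the game \eqref{ex}, let $1<\gamma^2<\lambda/4$. With ensemble strategies, both Elliott--Kalton values are $0$. With pathwise strategies the game has no value:
$$\inf_\alpha\sup_vJ(\alpha(v),v)=+\infty,\qquad\sup_\beta\inf_uJ(u,\beta(u))=0.$$
\end{corollary}

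\begin{proof}
Here $L_0=\lambda\big(\int_0^1(u+v)ds\big)^2+\|u\|^2$ and $L_1=(1+\lambda)\|u\|^2$. For $v\equiv1$ and $a=\int_0^1u\,ds$, we have $L_0+L_1\ges\lambda(1+a)^2+\lambda a^2\ges\lambda/2$. Thus $\gamma_1^2\ges\hat\gamma^2\ges\lambda/4$, and $V=+\infty$ by Theorem \ref{main}.

Choose $h\in(0,1)$ with $1+\lambda h\les\gamma^2$. Let $\alpha(v)(s)=-(v-\E v)(s-h)$ for $s>h$, and $\alpha(v)(s)=0$ otherwise. This is an ensemble strategy with delay $h$. It gives $\E u=0$ and $X(1)-\E X(1)=\int_{1-h}^1(v-\E v)ds$. Therefore $J(\alpha(v),v)\les(\lambda h+1-\gamma^2)\|v\|^2\les0$, and $V^0=0$. By \eqref{fix}, against any $\beta$ there is $u$ with $J(u,\beta(u))\les0$. On the other hand, $\beta=0$ guarantees $J\ges0$.
\end{proof}

In this game the Riccati equation for the fluctuation is $\dot P=(1-\gamma^{-2})P^2$, $P(1)=\lambda$, and the one for the mean has the zero solution. Both are solvable on $[0,1]$.

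\section{Conclusion}

For costs that are uniformly convex in the minimizer's control, Problem (OLQG) is decided by matrix stopping times, and affine strategies are as good as arbitrary ones. The test reduces to deterministic times for matrix coefficients, and to optimal stopping when one squared expectation is added to the cost. In general no fixed order suffices. We have not treated games that are neither convex nor concave, or strategies that also observe a state whose equation contains mean-field terms. We do not know whether Theorem \ref{det} has an analogue for multiplicative noise.

\section{Appendix}

For an algebra $\mathfrak T$ of operators on a Hilbert space, put $\beta(S)=\sup_P\|(I-P)SP\|$, where $P$ runs over the projections onto invariant subspaces of $\mathfrak T$. The algebra is \emph{hyperreflexive} if $\operatorname{dist}(S,\mathfrak T)\les C\beta(S)$ for all $S$. Arveson \cite{Arv} proved this for nest algebras, with $C=1$. Davidson--Power \cite{DP} showed that it can fail for algebras with a commutative lattice of invariant projections. A dynamic version of Theorem \ref{gap} shows that it fails already for a lattice generated by two commuting nests. We know of no earlier example of this kind.

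Order $\mathbb N^2$ coordinatewise. Let $\mathfrak T$ consist of the bounded operators on $\ell^2(\mathbb N^2)$ whose entry $(a,a')$ vanishes unless $a'\les a$. This is the tensor product of two copies of the nest algebra of lower triangular matrices. Its invariant subspaces are the coordinate subspaces of the upward closed sets.

\begin{theorem}
The algebra $\mathfrak T$ is not hyperreflexive.
\end{theorem}

\begin{proof}
Fix $p\ges1$, and put $k=2p^2$ and $d=2pk$. Let $\Gamma_1,\dots,\Gamma_p$ be independent matrices as in Lemma \ref{jl}. Let $\cH_j=\sigma(\Gamma_1,\dots,\Gamma_j)$, with $\cH_0$ trivial and $\cH_{p+1}=\cH_p$. Define
$$S:\bigoplus_{j=1}^pL^2(\cH_j;\R^k)\to L^2(\cH_{p+1};\R^d),\qquad Sv=\sum_{j=1}^p\E[\Gamma_jv_j\mid\cH_{j-1}].$$

\emph{Step 1: the embedding.} These spaces have orthonormal bases of normalized indicators. They are indexed by triples $(j,A,i)$, where $A$ is an atom of $\cH_j$ and $i$ is a coordinate. Say that $(j,A,i)$ precedes $(j',A',i')$ if $A\supseteq A'$ and $(j,i)\les(j',i')$ lexicographically. This order is a finite forest. List it twice depth first, with parents before children, reversing the order of the roots and of all siblings the second time. Incomparable elements then occur in opposite orders in the two lists. So the two positions embed the forest, with its order, in $\mathbb N^2$. We extend $S$ by zero to $\ell^2(\mathbb N^2)$.

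\emph{Step 2: $\beta(S)\les\sqrt2$.} Given an upward closed set, let $\tau(\omega)$ be the least $j\les p$ such that the set contains a triple $(j,A,i)$ with $\omega\in A$, or $\infty$ if there is none. This is a stopping time. An input $v$ supported in the set has $v_j=0$ on $\{\tau>j\}$. An output $f$ supported outside the set vanishes on $\{\tau\les p\}$. Hence $f_j=\E[f\mid\cH_j]$ vanishes on $\{\tau\les j\}$, and
$$\E\lan f,Sv\ran=\sum_{j=1}^p\E\big\lan\one_{\{\tau\les j\}}\Gamma_j^\top f_{j-1},v_j\big\ran.$$
Apply Lemma \ref{jl} with $N=1$, conditionally on $\cH_{j-1}$. It gives
$$\E\big[\one_{\{\tau\les j\}}|\Gamma_j^\top f_{j-1}|^2\big]\les\E\big[\one_{\{\tau\les j\}}|f_{j-1}|^2\big]+\tfrac1p\|f\|^2\les\E|f_j-f_{j-1}|^2+\tfrac1p\|f\|^2.$$
The sum over $j$ is at most $2\|f\|^2$. So $|\E\lan f,Sv\ran|\les\sqrt2\|f\|\|v\|$.

\emph{Step 3: $\operatorname{dist}(S,\mathfrak T)\ges\sqrt{p/2}$.} The compression of an element of $\mathfrak T$ to the input and output spaces has the form $Kv=\sum_jZ_jv_j$, with random $d\times k$ matrices $Z_j$. Take $v^i_j=\Gamma_j^\top e_i$, where $e_1,\dots,e_d$ is the standard basis of $\R^d$. Then $\sum_i\|v^i\|^2=pd$ and $Sv^i=pe_i$. The matrix $\sum_jZ_j\Gamma_j^\top$ has rank at most $pk=d/2$. Therefore
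$$\sum_i\|(S-K)v^i\|^2=\E\Big|pI_d-\sum_jZ_j\Gamma_j^\top\Big|^2\ges\tfrac12p^2d,$$
and $\|S-K\|^2\ges p/2$. Since $p$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
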